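# Sharp Horizon Exponents for Constant-Margin Conformal CBF Updates via Mid-Horizon Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust conformal control barrier function (CBF) controllers calibrate a model-error margin from trajectories that depend on that margin. Mirzaeedodangeh, Shekhtman, Matni, and Lindemann keep such controllers safe across episodes with a distribution shift budget of order $e^{\Lambda T}$, where $\Lambda$ is a closed-loop Lipschitz constant and $T$ is the horizon. We determine how far this can be improved when each episode deploys one constant margin. Suppose that trajectories approach each other at rate at most $a$ and separate at rate at most $b$. Suppose also that the initial state has a sufficiently regular density, and that the closed-loop divergence is Lipschitz away from known switching surfaces near which trajectories do not linger. Then halving a conservative margin, with all deployed policies safe at a fixed overall confidence, takes $\Theta(e^{abT/(a+b)})$ episodes in the worst case. This order is at most the square root of $e^{\Lambda T}$. Our update rule attains it by comparing trajectories that meet at an intermediate time. The lower bound holds for every update rule, with unlimited data, even when the nominal model turns out to be exact. If either the density condition or the divergence condition is dropped, the optimal exponent becomes $b$.

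## I. Introduction

A robust CBF controller tightens its safety constraint by a margin $r$ that should dominate the model error. Conformal prediction (CP) can estimate this margin from trajectory data [2]. A new margin, however, produces new trajectories, for which the estimate need not hold.

The episodic framework of [1] resolves this by comparing the old and new policies from the same initial state. Grönwall's inequality bounds the change in the observed error by $\kappa|r'-r|$, with $\kappa$ of order $e^{\Lambda T}$. The explicit update in [1] then needs at least $\kappa\ln 2$ episodes to halve the margin. The authors note that their constant can be conservative and suggest estimating it from data. This raises the question of how much of the exponential cost is necessary.

Safety probabilities depend only on the distribution of trajectories, so the compared trajectories need not start together. We let them meet at an intermediate time, so that their distance grows over only part of the horizon in each direction. The best meeting time gives a rate that no update rule can beat. Our contributions are:

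- We bound the policy-induced shift by a constant of order
$$\Gamma=\min\{e^{bT},\ \sigma^{-b/(a+b)}e^{abT/(a+b)}\},$$
where $\sigma$ measures the spread of the initial state. The bound needs a piecewise Lipschitz divergence and includes an observable correction for controller switching. For $a=b=\Lambda$ and fixed $\sigma>0$, it replaces $e^{\Lambda T}$ by $e^{\Lambda T/2}$.
- We give an update rule that stays valid from any valid initial margin, with no smallness condition on $\kappa$. If trajectories do not linger near switching surfaces, it crosses any range of margins that are valid with a fixed slack in $O(\Gamma)$ episodes.
- We construct three-dimensional systems on which every safe constant-margin rule needs $\Omega(\Gamma)$ episodes. We also show that neither the density nor the divergence assumption can be removed.

### A. Related work

*Calibration under policy-induced shift.* The closest works are [1] and its precursor [3], which use pathwise sensitivity bounds. Performative risk control [4] takes a sensitivity constant as given, and conformal policy control [5] uses likelihood ratios of randomized policies. More recently, [6] certifies CBF margins from closed-loop data with e-values. To our knowledge, the optimal dependence on the horizon has not been determined.

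*Robust conformal prediction.* We bound a shift that moves most scores slightly and a small probability mass arbitrarily. This is the Lévy–Prokhorov model of [7], used for planning in [8]. Here its radii are derived from the dynamics. Our calibration step is the monotone-loss argument of [9].

*Shadowing and linear response.* Tupper [10] relates closeness of trajectory distributions to shadowing with reassigned initial states. Linear response theory for hyperbolic systems splits a perturbation into a shadowing part and a divergence part [11]. We split in time instead and need no hyperbolicity. Centering a time interval to halve an exponent is also familiar from semiclassical analysis [12].

*Limits of safe learning.* Saligrama [13] derives lower bounds from the information available before an action that is unsafe under an alternative model. Lemma 1 applies this principle to a continuum of indistinguishable alternatives. The new part is the construction of alternatives that match our upper bound.

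## II. Problem formulation

Consider
$$\dot x=f(x,u)=\hat f(x,u)+\varepsilon(x,u),\qquad x\in\mathbb R^d,\quad t\in[0,T],$$
with known nominal model $\hat f$ and unknown error $\varepsilon$. The safe set is $\mathcal C=\{h\ge0\}$, with $h$ continuously differentiable. The initial state has distribution $\mu$ on a Borel set $\mathcal X_0\subseteq\mathcal C$.

### A. Robust CBF Policies and Update Rules

For each $r\in\mathcal R=[r_{\min},r_0]\subset[0,\infty)$, a policy $\pi_r$ enforces
$$\langle\nabla h(x),\hat f(x,u)\rangle+\gamma h(x)\ge\|\nabla h(x)\|\,r.\tag{1}$$
The CBF quadratic program (CBF-QP) does so with the input closest to a nominal input $u_{\rm nom}(x)$. Write
$$F_r(x)=f(x,\pi_r(x)),\qquad e_r(x)=\|\varepsilon(x,\pi_r(x))\|.$$
The nonconformity score is $S_r=\sup_{t\le T}e_r(x(t))$, where $\dot x=F_r(x)$ and $x(0)\sim\mu$. We call a margin $r$:

- *safe* if $\mathbb P(x(t)\in\mathcal C\ \forall t\le T)\ge1-\alpha$;
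- *valid* if $\mathbb P(S_r>r)\le\alpha$;
- *valid with slack* $\tau>0$ if $\mathbb P(S_r>r-\tau)\le\alpha-\tau$.

Valid margins are safe, since (1) and $S_r\le r$ give $\dot h\ge-\gamma h$.

**Definition 1 (Update rule).** An update rule starts at $r_0$. In episode $j$, it samples any number of trajectories under $\pi_{r_j}$ and observes the states, inputs, and model errors along them. It then chooses $r_{j+1}\in\mathcal R$ as a measurable, possibly randomized, function of all past data. The rule is *$(J,\delta)$-safe* on a family of systems if, for each member, $r_1,\dots,r_J$ are all safe with probability at least $1-\delta$.

A rule may know $\hat f$, $h$, $\mu$, $T$, the policies, and the family.

### B. The Cost of Comparing from a Common Initial State

Below, $\eta:=\|x-x'\|+|r-r'|$.

**Assumption 1.** An open set $\Omega$ contains the closed ball of radius $w_0\in(0,1]$ around every point of every trajectory with $r\in\mathcal R$ and $x(0)\in\mathcal X_0$. Each $F_r$ is Lipschitz on $\Omega$. There are $a,b>0$ and $B,L\ge0$ such that, for all $r,r'\in\mathcal R$ and all segments $[x,x']\subset\Omega$:

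1. $-a\|x-x'\|^2\le\langle F_r(x)-F_r(x'),x-x'\rangle\le b\|x-x'\|^2$;
2. $\|F_r(x)-F_{r'}(x)\|\le B|r-r'|$;
3. $|e_r(x)-e_{r'}(x')|\le L\eta$.

The Lipschitz assumptions of [1], imposed on such a neighborhood, imply Assumption 1 with $a=b=\Lambda$, where $\Lambda=L_x+L_uL_\pi$ in their notation. Their explicit update requires $r_{j+1}\ge q_j+\kappa|r_{j+1}-r_j|$ for a conformal threshold $q_j\ge0$. Hence $r_{j+1}\ge\kappa r_j/(1+\kappa)$, which gives the count of $\kappa\ln2$ episodes. A better pathwise estimate cannot remove the exponential growth.

**Example 1.** Let $F_r(x)=bx+r$, $e_r(x)=\min\{1,|x|\}$, and $\mu=\mathrm{Unif}[-1,1]$. From $x(0)=0$, we have $S_0=0$ and $S_\Delta=\min\{1,\Delta(e^{bT}-1)/b\}$. Thus any pathwise constant is at least $(e^{bT}-1)/b$. Yet if the second trajectory starts $\Delta/b$ below the first, their distance stays $\Delta/b$. This translation changes $\mu$ by only $O(\Delta)$ in total variation.

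## III. Conformal Margin Updates via Mid-Horizon Coupling

Two assumptions control the probability lost by moving initial states.

**Assumption 2.** The distribution $\mu$ has a density $\rho$, and there are $\sigma\in(0,1]$ and $c_\mu\ge0$ such that
$$\int\inf_{\|v\|<\sigma w}\rho(x+v)\,dx\ge1-c_\mu w\qquad\text{for all }w\in(0,1].$$

The uniform distribution on a cube of side $\sigma$ satisfies this with $c_\mu=2d$.

**Assumption 3.** There are $H\ge0$, known Borel functions $\psi_r:\Omega\to[0,\infty]$, and Borel versions of the divergences such that, for all $r,r'\in\mathcal R$ and segments $[x,x']\subset\Omega$,
$$|\operatorname{div}F_r(x)-\operatorname{div}F_{r'}(x')|\le H\big(\eta+\mathbf 1\{\psi_r(x)\le\eta\}\big).$$

The function $\psi_r$ measures the distance to a switch of the controller. If the divergence is Lipschitz in $(x,r)$, take $\psi_r\equiv\infty$. Appendix C verifies Assumption 3 for a single-constraint CBF-QP with smooth data and a nonvanishing constraint gradient.

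We write $\sigma=0$ for the setting in which only Assumption 1 is imposed, and then set $c_\mu=H=0$ and $\ln\sigma=-\infty$.

### A. A Smaller Distribution Shift Budget

Define
$$t_*=\max\Big\{0,\frac{bT+\ln\sigma}{a+b}\Big\},\qquad \Gamma=e^{b(T-t_*)},\qquad K=\Big(1+\frac{B}{\min\{a,b\}}\Big)\Gamma .$$
This $\Gamma$ equals the expression in the introduction, and
$$\sigma\Gamma\le e^{at_*},\quad\text{with equality if }t_*>0.\tag{2}$$
Let $c_1=c_\mu+H/a$. For a trajectory under $\pi_r$, define the observable switching penalty
$$G_{r,w}=\min\Big\{1,\ H\int_0^{t_*}\mathbf 1\{\psi_r(x(t))\le we^{-at}\}\,dt\Big\}.$$

**Theorem 1 (Shift bound).** Let Assumptions 1–3 hold. If $r,r'\in\mathcal R$, $w\in(0,w_0]$, and $K|r-r'|\le w$, then for every $s\in\mathbb R$,
$$\mathbb P(S_{r'}>s+Lw)\le\mathbb E\big[\max\{\mathbf 1\{S_r>s\},G_{r,w}\}\big]+c_1w.\tag{3}$$

When $\psi_r\equiv\infty$, the right-hand side is $\mathbb P(S_r>s)+c_1w$. The proof, in Appendix A, pairs trajectories that agree at time $t_*$.

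### B. Updating the Margin

In episode $j$, collect $n_j$ fresh i.i.d. trajectories. Let $\hat\ell_j(w)$ be the empirical mean of
$$\ell_j(w)=\max\big\{\mathbf 1\{S_{r_j}>r_j-(L+1)w\},\ G_{r_j,w}\big\}.$$
Set $\bar\alpha_j=\alpha-\sqrt{\ln(1/\delta_j)/(2n_j)}$. Let $w_j$ be the largest $w\in\{w_0,w_0/2,w_0/4,\dots\}$ with $\hat\ell_j(w)+c_1w\le\bar\alpha_j$, or zero if there is none. Update
$$r_{j+1}=\max\{r_{\min},\ r_j-w_j/K\}.\tag{4}$$

## IV. Theoretical Guarantees and Lower Bounds

### A. Validity and Speed

The speed of (4), but not its validity, uses the non-grazing condition
$$\mathbb E\,G_{r,w}\le Mw\qquad\text{for all }r\in\mathcal R,\ w\in(0,w_0].\tag{5}$$
It holds with $M=0$ when $\psi_r\equiv\infty$. More generally, suppose that the expected time spent in $\{\psi_r\le w\}$ during any interval of length at most one is at most $M_0w$. Then (5) holds with $M=HM_0/(1-e^{-a})$.

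**Theorem 2 (Upper bound).** Let Assumptions 1–3 hold, let $r_0$ be valid, and let $\sum_j\delta_j\le\delta$.

*(Validity).* With probability at least $1-\delta$, every margin produced by (4) is valid, and hence safe.

*(Speed).* Suppose also that (5) holds, that every margin in $[r_\dagger,r_0]\subseteq\mathcal R$ is valid with slack $\tau$, and that $n_j\ge8\tau^{-2}\ln(1/\delta_j)$. Then $r_J\le r_\dagger$ with probability at least $1-\delta$, where
$$J=\Big\lceil\frac{2K(r_0-r_\dagger)}{\bar w}\Big\rceil,\qquad \bar w=\min\Big\{w_0,\frac{\tau}{L+1+2c_1+2M}\Big\}.$$

The proof is in Appendix B.

### B. Limits of Arbitrary Update Rules

**Theorem 3 (Matching lower bound).** Fix $a,b>0$ and $\alpha\in(0,1)$. For every $T>0$ and $\sigma\in[0,1]$, there are a CBF-QP design in $\mathbb R^3$ with $\mathcal R=[0,2]$ and a family of systems containing $f_\circ=\hat f$ with the following properties.

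Every member satisfies Assumptions 1 and 3 with $\psi_r\equiv\infty$, satisfies Assumption 2 if $\sigma>0$, and has $r_0=2$ valid. Every rule that is $(J,\delta)$-safe on the family obeys, when run on $f_\circ$,
$$\mathbb P\Big(\min_{j\le J}r_j\le1\Big)\le\delta+\frac{CJ}{\Gamma}.\tag{6}$$
The constants $C,w_0,B,L,c_\mu,H$ depend only on $a,b$. The family can be chosen to have either of the following further properties, with bounds independent of $T$ and $\sigma$:

(a) all trajectories have bounded speed;

(b) the model errors depend only on the state and have bounded derivatives of every order.

Combining Theorems 2 and 3 gives the optimal rate.

**Corollary 1.** Fix $a,b,\alpha$, a level $\delta\in(0,1/2)$, and constants in Assumptions 1–3 and (5) that admit the systems of Theorem 3. For a design with $\mathcal R=[0,2]$, consider all systems with these constants for which $r_0$ is valid. Let $J^*$ be the least $J$ such that every design has a rule that:

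- is $(J,\delta)$-safe on all these systems;
- reaches a margin at most 1 within $J$ episodes, with probability at least $1-\delta$, whenever all margins in $[1,2]$ are valid with slack $\alpha/2$.

Then, uniformly in $T>0$ and $\sigma\in[0,1]$,
$$J^*=\Theta\Big(\min\big\{e^{bT},\ \sigma^{-b/(a+b)}e^{abT/(a+b)}\big\}\Big).$$

The case $\sigma=0$ of Theorem 3 shows that Assumption 2 cannot be dropped. Neither can Assumption 3.

**Theorem 4 (Irregular divergence).** Fix $a>0$, $0<b'<b$, and $\alpha\in(0,1)$. For every $T>0$, there are a CBF-QP design in $\mathbb R^3$ with $\mathcal R=[0,2]$ and a family satisfying Assumptions 1 and 2 with $\sigma=1$ and $r_0=2$ valid. For one member $f_\circ$, all margins in $[1,2]$ are valid with slack $\alpha/2$. Yet every rule that is $(J,\delta)$-safe on the family satisfies (6) on $f_\circ$ with $\Gamma$ replaced by $e^{b'T}$. All constants are independent of $T$.

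*Remark 1 (Per-episode confidence).* Suppose that each margin is only required to be safe with confidence $1-\delta'$, as in [1]. A union bound in (6) shows that reaching margin 1 with probability $1/2$ takes at least $\tfrac14\min\{1/\delta',\Gamma/C\}$ episodes.

Theorems 3 and 4 rest on one lemma. Systems $f_\circ$ and $f_\theta$, $\theta\in(1,2]$, form a *cliff family with gap $\omega$* if:

- **(C1)** for $r\ge\theta$, the trajectories from $\mathcal X_0$ and the errors along them are the same for $f_\theta$ and $f_\circ$;
- **(C2)** every $r\in[0,\theta-\omega]$ is unsafe for $f_\theta$.

**Lemma 1.** A rule that starts at $r_0=2$ and is $(J,\delta)$-safe on a cliff family satisfies $\mathbb P(\min_{j\le J}r_j\le1)\le\delta+J\omega$ on $f_\circ$.

*Proof.* Let $j_\theta$ be the first index with $r_j<\theta$, and let
$$E_\theta=\{j_\theta\le J,\ r_{j_\theta}\le\theta-\omega\}.$$
This event is decided using only data from margins at least $\theta$. By (C1), it has the same probability under $f_\circ$ and $f_\theta$. By (C2), that probability is at most $\delta$. Moreover,
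$$\mathbf 1\Big\{\min_{j\le J}r_j\le1\Big\}\le\mathbf 1_{E_\theta}+\sum_{j=1}^J\mathbf 1\{r_j<\theta<r_j+\omega\}.$$
Take expectations under $f_\circ$ and integrate over $\theta\in(1,2]$. ∎

## V. Analytical Case Studies

We define three cliff families here and verify them in Appendix D. In each, the first coordinate $p$ is the distance to a wall, with nominal dynamics and design
$$\dot p=-\gamma p+u,\qquad h=p,\qquad u_{\rm nom}=0,\qquad \gamma=\tfrac12\min\{a,b\}.$$
Constraint (1) reads $u\ge r$, so the CBF-QP gives $\pi_r\equiv r$.

We always have $p(0)\in[1,2]$, and the first error component lies in $[-3,0]$. Hence $|p|\le P:=\max\{2,3/\gamma\}$. If that component equals $-3$, then $\dot p\le-1$ while $p\ge0$. Therefore:

> **(F)** If the first error component equals $-3$ on an interval of length $t_c:=P+1$, the trajectory leaves $\mathcal C$.

A *ramp starting at* $Y>0$ is a fixed $C^\infty$ function $\varphi$ with $0\le\varphi'\le\gamma/3$ that equals 0 on $(-\infty,Y]$ and 3 on some half-line $[Y',\infty)$. Initial states are uniform on $\mathcal X_0$, which is a single point when $\sigma=0$.

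### A. Corridor with an Input-Dependent Error

The state is $(p,z,y)$, and $\mathcal X_0=[1,1+\sigma]\times[-\sigma,0]\times[0,\sigma]$. Fix a smooth function $k$ with $0\le k'\le2\gamma$ that equals $-a$ on $(-\infty,0]$ and $b$ on some $[z_1,\infty)$. The remaining nominal dynamics and the errors are
$$\dot z=1,\qquad\dot y=k(z-t_*)\tanh y,$$
$$\varepsilon_\circ=0,\qquad\varepsilon_\theta=\big(-\varphi(-y),\ 0,\ -(\theta-u)_+\big).$$
The corridor first compresses the lateral spread to $O(1/\Gamma)$. An error of order $1/\Gamma$ then moves all trajectories across $y=0$, and the subsequent expansion carries them onto the ramp. This family gives Theorem 3(a).

### B. Lens with a Smooth State-Dependent Error

Write $\langle z\rangle=\sqrt{1+z^2}$ and set
$$A=\frac{a+b}2,\qquad m(z)=A\langle z\rangle+\frac{b-a}2z,\qquad g=\frac a{8(2a+b)},\qquad R=R_0e^{at_*},$$
where $R_0\ge1$ is a large constant. Take $\mathcal X_0=[1,1+\sigma]\times[-R-\sigma,-R]\times[0,\sigma]$ and nominal dynamics
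$$\dot z=m(z),\qquad\dot y=m'(z)y+gAu/\langle z\rangle.$$
With $k_r=gr\,(1+bR/m(-R))$ and $n_\theta=(1,k_\theta,-1)$, let
$$\varepsilon_\circ=0,\qquad\varepsilon_\theta(x)=-\varphi(n_\theta^\top x)\,n_\theta .$$
The nominal flow focuses the initial states into a beam of asymptotic slope $k_r+O(1/\Gamma)$. The error is supported in a half-space just below the beams already explored. This family gives Theorem 3(b).

*Remark 2 (Estimating the sensitivity).* In both families, if $\omega=C/\Gamma<1$, then $f_\theta$ has $S_\theta=0$ and $S_{\theta-\omega}\ge3$ almost surely. Thus the order of $K$ in Theorem 1 is optimal. Also, consider an upper confidence bound on $\kappa$ that is valid on the family and uses data from margins at least $\theta$. By (C1), it is at least $3\Gamma/C$, with the same confidence, on $f_\circ$, whose true score sensitivity is zero.

### C. Expanding Flow with Irregular Divergence

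The state is $(p,v)$ with $v\in\mathbb R^2$. Let $\phi$ be the polar angle of $v$ and $e_\phi$ the unit angular vector. Take nominal dynamics $\dot v=b'v$ and $\mathcal X_0=[1,2]\times\{1\le\|v\|\le2\}$.

Fix a Lipschitz, $2\pi$-periodic function $\chi$ with values in $[0,1]$, such that $\chi(\xi)=1$ for $|\xi|\le\pi\alpha/4$ and $\chi(\xi)=0$ for $\pi\alpha/2\le|\xi|\le\pi$. For constants $R_1,R_2$ chosen later, set
$$\nu=\min\{\gamma,b-b'\},\qquad N=\max\{1,\lfloor e^{b'(T-t_c)}/(2R_2)\rfloor\},$$
$$\varepsilon_\circ=\Big(-3\chi(N\phi)\min\Big\{1,\Big(\frac{\|v\|}{R_2N}-1\Big)_+\Big\},\ 0\Big),$$
$$\varepsilon_\theta=\varepsilon_\circ-\Big(0,\ \frac\nu4\min\{(\theta-u)_+,1/N\}\min\{\|v\|,R_1\}\sin(N\phi)\,e_\phi\Big).$$
The hazardous region consists of $N$ thin sectors. An error of size $O(1/N)$, whose divergence is of order one, concentrates the trajectories in these sectors. This family gives Theorem 4.

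## VI. Conclusion

For rules that deploy one constant margin per episode, the optimal worst-case horizon exponent is $b$ under Lipschitz assumptions alone. It is $ab/(a+b)$ under the additional density, divergence, and non-grazing conditions.

The lower bounds do not cover controllers that vary the margin within an episode. Families B and C occupy regions whose diameter grows exponentially with $T$. We do not determine the exponent when bounded speeds and higher smoothness are imposed together.

## Appendix A. Proof of Theorem 1

We use the change-of-variables formula for bi-Lipschitz maps and the following form of Liouville's formula; see, e.g., [14]. The flow $\Phi^t$ of a Lipschitz field $F$ on $\mathbb R^d$ is a bi-Lipschitz bijection, and for almost every $x$,
$$\det\nabla\Phi^t(x)=\exp\int_0^t\operatorname{div}F(\Phi^{t'}(x))\,dt'.$$
Such flows preserve null sets. By Fubini's theorem, any Borel version of the divergence may therefore be used.

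The case $r=r'$ is immediate, so let $\Delta=|r-r'|>0$. Extend $F_r$ and $F_{r'}$ from $\Omega$ to Lipschitz fields on $\mathbb R^d$, and define
$$\Psi=\Phi_{r'}^{-t_*}\circ\Phi_r^{t_*}.$$
For $x_0\in\mathcal X_0$, put $x(t)=\Phi_r^t(x_0)$, $x'(t)=\Phi_{r'}^t(\Psi(x_0))$, and $D(t)=\|x(t)-x'(t)\|$. Then $D(t_*)=0$.

*State deviation.* While $D\le w_0$, Assumption 1 gives
$$-aD-B\Delta\le\dot D\le bD+B\Delta$$
almost everywhere. Integrating forward from $t_*$ yields
$$D(t)+\Delta\le(1+B/b)\Delta e^{b(t-t_*)}\le w,\qquad t\in[t_*,T].$$
If $t_*>0$, integrating backward and using (2) yields
$$D(t)+\Delta\le(1+B/a)\Delta e^{a(t_*-t)}\le\sigma we^{-at},\qquad t\in[0,t_*].\tag{7}$$
Both bounds keep $D$ strictly below $w_0$. By continuity, they hold on the full intervals.

Let $E\subseteq\mathcal X_0$ be the set of initial states with $S_r\le s$. By Assumption 1(3), every initial state in $\Psi(E)\cap\mathcal X_0$ has $S_{r'}\le s+Lw$. Hence
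$$\mathbb P(S_{r'}\le s+Lw)\ge\mu(\Psi(E)).$$
If $t_*=0$, then $\Psi$ is the identity and (3) follows.

*Change of volume.* Let $t_*>0$. Apply the chain rule to $\Phi_{r'}^{t_*}\circ\Psi=\Phi_r^{t_*}$. For almost every $x_0\in\mathcal X_0$, Assumption 3 and (7) give
$$\det\nabla\Psi(x_0)=\exp\int_0^{t_*}\big[\operatorname{div}F_r(x(t))-\operatorname{div}F_{r'}(x'(t))\big]dt\ \ge\ 1-\frac{Hw}a-G_{r,w}.$$
Here we used $e^{-y}\ge1-y$ if $G_{r,w}<1$, and positivity otherwise.

*Change of density.* Let $\underline\rho(x)=\inf_{\|v\|<\sigma w}\rho(x+v)$. By (7), $\rho(\Psi(x_0))\ge\underline\rho(x_0)$. Also, $\underline\rho\le\rho$ and $\int(\rho-\underline\rho)\le c_\mu w$. Thus
$$\begin{aligned}\mu(\Psi(E))&=\int_E(\rho\circ\Psi)\det\nabla\Psi\\&\ge\int_E\underline\rho\,(1-G_{r,w})-Hw/a\\&\ge\mathbb E[\mathbf 1_E(1-G_{r,w})]-c_1w.\end{aligned}$$
Since $1-\mathbf 1_E(1-G_{r,w})=\max\{\mathbf 1_{E^c},G_{r,w}\}$, this proves (3). ∎

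## Appendix B. Proof of Theorem 2

Condition on the history before episode $j$, and let $\mathcal L(w)=\mathbb E\,\ell_j(w)+c_1w$.

*Validity.* If $\mathcal L(w)>\alpha$, Hoeffding's inequality bounds the probability of $\{\hat\ell_j(w)+c_1w\le\bar\alpha_j\}$ by $\delta_j$. These events are nested, because $\ell_j(w)$ is nondecreasing in $w$. Their union over the grid points with $\mathcal L(w)>\alpha$ therefore also has probability at most $\delta_j$.

Outside this union, either $w_j=0$ and the margin is unchanged, or $\mathcal L(w_j)\le\alpha$. In the second case, apply Theorem 1 with $s=r_j-(L+1)w_j$. Since $K\ge1$, we have $s+Lw_j\le r_{j+1}$, so $r_{j+1}$ is valid. Induction and a union bound prove the claim.

*Speed.* Choose a grid point $w\in(\bar w/2,\bar w]$. If $r_j\ge r_\dagger$, then
$$\mathcal L(w)\le\alpha-\tau+(M+c_1)w\le\alpha-\tau/2.$$
The sample size gives $\bar\alpha_j\ge\alpha-\tau/4$. By Hoeffding's inequality, $w_j\ge w$ except with probability $e^{-n_j\tau^2/8}\le\delta_j$. Outside these exceptional events, each episode with $r_j>r_\dagger$ reaches $r_{\min}$ or lowers the margin by at least $\bar w/(2K)$. Margins never increase, so $r_J\le r_\dagger$. ∎

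## Appendix C. Divergence of the CBF-QP Closed Loop

Let $\hat f=\hat f_0+\hat gu$, with unconstrained inputs. Suppose that $f,\hat f,\nabla h,u_{\rm nom}$ are $C^2$, that $\Omega$ is bounded, and that $v=\hat g^\top\nabla h$ does not vanish on its closure. Then
$$\pi_r=u_{\rm nom}+(\xi_r)_+\frac v{\|v\|^2},\qquad\xi_r=r\|\nabla h\|-\langle\nabla h,\hat f(x,u_{\rm nom})\rangle-\gamma h.$$
Each of the two branches gives a closed loop whose divergence is bounded and Lipschitz in $(x,r)$. Using the active branch on $\{\xi_r>0\}$ and the inactive branch elsewhere defines a version of $\operatorname{div}F_r$.

Let $L_\xi>0$ be a Lipschitz constant of $\xi_r(x)$ with respect to $\eta$, and set $\psi_r=|\xi_r|/L_\xi$. If $\psi_r(x)>\eta$, then $(x,r)$ and $(x',r')$ use the same branch. Otherwise, the divergences differ by at most a constant. This is Assumption 3, and $\psi_r$ involves only known functions.

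## Appendix D. Proofs of Theorems 3 and 4

By Lemma 1, it suffices to verify the assumptions and (C1)–(C2), with gap $\omega=C/\Gamma$ or $\omega=Ce^{-b'T}$, respectively. The claimed bounds are trivial if $\omega\ge1$, so we check (C2) only for $\omega<1$. Validity of $r_0=2$ for $f_\circ$ passes to every $f_\theta$ by (C1).

For Assumption 1(1), we show that the symmetric part of the Jacobian has spectrum in $[-a,b]$ almost everywhere. In each family, $B$ and $L$ are read directly from the formulas and are independent of $T,\sigma,\theta$. Assumption 2 holds with $c_\mu=6$ for the cubes and $c_\mu=4$ for the annular cylinder.

### 1. The corridor

*Assumptions.* Take $\Omega=\mathbb R^3$, and start the ramp at $Y$ with $(a+b)\operatorname{sech}^2Y\le\gamma/2$. The symmetric Jacobian has $p$-entry $-\gamma$, off-diagonal $(p,y)$-entries $\varphi'(-y)/2$, and $(z,y)$-block
$$W=\begin{pmatrix}0&\tfrac12k'\tanh y\\ \tfrac12k'\tanh y&k\operatorname{sech}^2y\end{pmatrix}.$$
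Since $b-k\operatorname{sech}^2y\ge b\tanh^2y$, we have $\det(bI-W)\ge(b^2-\gamma^2)\tanh^2y\ge0$. Hence $W\preceq bI$, and likewise $W\succeq-aI$. This settles the points where $\varphi'(-y)=0$. Elsewhere $\|W\|\le3\gamma/2$, so the full symmetric Jacobian has norm at most $3\gamma/2+\gamma/6<\min\{a,b\}$.

The divergence $-\gamma+k(z-t_*)\operatorname{sech}^2y$ is uniformly Lipschitz and independent of $r$. Speeds are bounded because $|p|\le P$.

*(C1).* If $r\ge\theta$, then $y$ stays nonnegative and the error vanishes.

*(C2).* Let $r\le\theta-\omega$ and $V=\sinh y$. Then
$$\dot V=kV-(\theta-r)\cosh y\le kV-\omega.$$
We have $z(t)\in[t-1,t]$, so $k=-a$ up to time $t_*$. By (2),
$$V(t_*)\le2\sigma e^{-at_*}\le2/\Gamma.$$
Put $U(t)=\exp\int_{t_*}^tk(z(t')-t_*)\,dt'$. For $t\ge t_*$,
$$c\,e^{b(t-t_*)}\le U(t)\le e^{b(t-t_*)},\qquad c=e^{-(a+b)(z_1+1)}.$$
Variation of constants gives $V(t)\le U(t)(2/\Gamma-\omega e^{-b})$ for $t\ge t_*+1$.

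Since $\omega<1$, we have $T-t_*>b^{-1}\ln C$, which exceeds $t_c+1$ for large $C$. Enlarging $C$ again, in terms of $a,b$ only, we obtain
$$V(t)\le-c\,e^{-bt_c}(Ce^{-b}-2)\le-\sinh Y',\qquad t\in[T-t_c,T].$$
By (F), every trajectory is unsafe. ∎

### 2. The lens

We use
$$2\gamma\le m\le2A\langle z\rangle,\qquad m\ge\max\{bz,-az\},\qquad m-zm'=A/\langle z\rangle,$$
and $0<m-bz\le A$ for $z\ge0$. The constants $R_0$, $Y$, and $C$ are chosen large in this order, depending only on $a,b$.

*Nominal trajectories.* The identity for $m-zm'$ gives $\frac d{dt}(y-grz)=m'(z)(y-grz)$. Hence
$$y=grz+Qm(z),\qquad Q=\frac{y_0+gr|z_0|}{m(z_0)}.$$
The function $z/m(z)$ has derivative $A/(\langle z\rangle m^2)>0$, so $y\ge0$. Also, $Q\le1/(aR_0)+2g/a$ and $2g(1+2A/a)=1/4$. For $R_0\ge8A/a$, it follows that $2g+2AQ\le1/2$, and therefore $y\le\langle z\rangle/2$.

The same derivative formula and (2) give, for large $R_0$,
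$$0\le gr+bQ-k_r\le\frac\sigma R\Big(\frac ba+\frac{bA}{a^2}\Big)\le\frac1\Gamma.$$
Consequently,
$$k_rz\le y\le(k_r+1/\Gamma)z+\tfrac12\qquad\text{for }z\ge0.\tag{8}$$
Note that $gr\le k_r\le1/4$, and that $k_\theta-k_r\ge g(\theta-r)$ for $r\le\theta$.

*(C1).* Let $\zeta=k_\theta z-y$, so that $n_\theta^\top x=p+\zeta$. Put $Z=Y-P$, which is positive for large $Y$. Along trajectories, the error vanishes while $\zeta\le Z$. If $r\ge\theta$, then (8) and $y\ge0$ give $\zeta\le0$ throughout.

*Perturbed trajectories.* For $r<\theta$, a trajectory of $f_\theta$ is nominal until the first time $t_1$ at which $\zeta=Z$. The error adds $\varphi\ge0$ to $\dot y$, so $y\ge0$ persists. Whenever $\zeta\ge Z$, we therefore have $z\ge Z$. For large $Z$, this gives $m'(z)\ge b/2$ and
$$\dot\zeta=m'\zeta+(k_\theta-gr)\frac A{\langle z\rangle}-(1+k_\theta^2)\varphi\ \ge\ \frac{bZ}2-6\ \ge\ 1.$$
Thus, after $t_1$, we have $\zeta\ge Z+t-t_1$ and $y\le z/4$. In particular, $\varphi=3$ from time $t_1+Y'+P$ onward.

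*Assumptions.* All trajectories satisfy $|p|\le P$ and $0\le y\le\langle z\rangle/2$. Let $\Omega$ be the open $1/4$-neighborhood of their union, which is bounded, and let $w_0=1/8$. On $\Omega$, we have $|y|\le\langle z\rangle/2+3/8$. Since $gr\le1/8$, it follows that $|y-grz|\le\langle z\rangle$.

The symmetric nominal Jacobian in $(z,y)$ has eigenvalues
$$\frac{b-a}2+A\Big(\frac z{\langle z\rangle}\pm\frac{|y-grz|}{2\langle z\rangle^3}\Big).$$
They lie in $[-a,b]$, because $|z|/\langle z\rangle\le1-1/(2\langle z\rangle^2)$.

The error adds $-\varphi'n_\theta n_\theta^\top$, which lies between $-\gamma I$ and $0$. This preserves the upper bound $b$. On $\Omega$, the added term is nonzero only where $z\ge Z-2$. For large $Z$, the two eigenvalues above are nonnegative there, so the full symmetric Jacobian is at least $-2\gamma I\succeq-aI$.

The divergence $-\gamma+2m'(z)-\varphi'\|n_\theta\|^2$ is uniformly Lipschitz and independent of $r$. Property (b) holds because $\varphi$ is fixed and $\|n_\theta\|^2\le3$.

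*(C2).* Let $r\le\theta-\omega$ and $C\ge2/g$. By (8), the nominal trajectory satisfies $\zeta\ge g\omega z/2-1/2$ for $z\ge0$. Thus $t_1$ is at most the time at which it reaches $z_\dagger=(2Z+1)/(g\omega)\ge1$. Splitting the integral at $\pm1$,
$$t_1\le\int_{-2R}^{z_\dagger}\frac{dz}{m(z)}\le\frac{\ln(2R)}a+\frac1\gamma+\frac{\ln z_\dagger}b=T-\frac{\ln C}b+C',$$
where $C'$ depends only on $a,b$. For large $C$, we get $t_1+Y'+P+t_c\le T$. By (F), every trajectory is unsafe. ∎

### 3. The expanding flow

*Constants.* Choose $R_2\ge6(1+\operatorname{Lip}\chi)/\nu$. Solutions of $\dot\xi=-(\nu/4)\sin\xi$ from $(-\pi,\pi)$ tend to zero. Hence there is a time $t_1$ at which a uniformly initialized solution satisfies $|\xi|\le\pi\alpha/4$ with probability greater than $\alpha$. Set $R_1=2e^{b't_1}$.

*Assumptions.* Take $\Omega=\mathbb R^3$. In polar coordinates, the state Jacobian of $\varepsilon_\circ$ has norm at most $3(1+\operatorname{Lip}\chi)/R_2\le\nu/2$. That of $\varepsilon_\theta-\varepsilon_\circ$ has norm at most $\nu(1+N)/(4N)\le\nu/2$. The nominal Jacobian is $\operatorname{diag}(-\gamma,b',b')$, so the symmetric spectrum lies in $[-\gamma-\nu,b'+\nu]\subseteq[-a,b]$.

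*Slack and (C1).* The phase $\xi=N\phi$, taken modulo $2\pi$ in $(-\pi,\pi]$, is initially uniform and is constant under $f_\circ$. Thus $S_r=0$ with probability at least $1-\alpha/2$, so every $r\in[1,2]$ is valid with slack $\alpha/2$. For $r\ge\theta$, the errors $\varepsilon_\theta$ and $\varepsilon_\circ$ coincide.

*(C2).* For large $C$, the condition $\omega=Ce^{-b'T}<1$ implies
$$T-t_c\ge t_1,\qquad 2R_2N\le e^{b'(T-t_c)},\qquad 1/N\le\omega.$$
Let $r\le\theta-\omega$. The error does not affect the radius, so $\|v(t)\|=\|v(0)\|e^{b't}$. On $[0,t_1]$, the phase obeys $\dot\xi=-(\nu/4)\sin\xi$, and $|\xi|$ never increases afterward.

With probability greater than $\alpha$, we therefore have $\chi(N\phi)=1$ throughout $[T-t_c,T]$. On that interval $\|v\|\ge2R_2N$, so the first error component equals $-3$. By (F), the margin $r$ is unsafe. ∎
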